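\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tk}{\tau_{\mathrm{known}}}
\newcommand{\ty}{\tau_{\mathrm{typ}}}
\newcommand{\tu}{\tau_{\mathrm{univ}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal Outlier Hypothesis Testing with\\ Adaptive Sampling and a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal outlier hypothesis testing is considered for tests that choose sequentially which of $M$ sequences to observe, under a hard limit on the total number of observations. The outlier and typical distributions may be arbitrarily close. For close distributions, the budget needed for a small error probability $P$ is $\tau\log(1/P)/D$, where $D$ is the relative entropy between them, and the problem is to find the least factor $\tau$ over all adaptive tests. For one outlier and a known typical distribution, this factor is shown to be exactly $M+2$ for every $M$, against $2M$ when all sequences are observed equally. It is attained by a test with two stages. For $K$ distinct outliers and $M\ge 24K$, the factor is shown to be exactly $M-K+3$. For one outlier with neither distribution known, it equals $16$ for $3\le M\le6$ and is $M+3+o(1)$ for large $M$. Finally, for every fixed pair of distributions, a test that knows neither is shown to attain the optimal exponent for known distributions to first order as $M$ grows.
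\end{abstract}

\section{Introduction}

We study how to find the outliers among $M$ independent memoryless sequences with a fixed total number of observations. Most of the sequences follow a typical distribution $\pi$, and a few follow an outlier distribution $\mu\neq\pi$. The test does not know $\mu$, and may not know $\pi$. After each observation it may choose which sequence to observe next. Our aim is to determine how small the budget can be.

Li, Nitinawarat and Veeravalli \cite{lnv-fixed} introduced the universal problem with all sequences observed equally often. For one outlier and a known $\pi$, they showed that the optimal error exponent, per observation of each sequence, is twice the Bhattacharyya distance, whether or not $\mu$ is known. In \cite{lnv-seq}, the starting point of this paper, they reduced the number of observations through a random stopping time, and treated both identical and distinct outliers. The stopping time of their tests grows as $\mu$ approaches $\pi$. Diao and Zhou \cite{diao-zhou} proved a matching converse for one outlier, and also found the optimal exponent when the expected stopping time is bounded for all $\mu,\pi$. Second-order terms, fast algorithms and large numbers of outliers are studied in \cite{zhou-wei-hero,bu,geiger}. In all of these works, every sequence is observed until the test ends.

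Choosing what to observe is well understood when the stopping time is random, from the work of Chernoff \cite{chernoff} and its descendants for outlier models \cite{cohen-zhao,oddball,deshmukh}. Much less is known for a fixed budget. Nitinawarat, Atia and Veeravalli \cite{nav} gave bounds on the exponent for known distributions, and noted that finding it is hard even for three hypotheses. Their main example is the search for one outlier among three sequences, which is related to Berlekamp's feedback codes with three messages \cite{berlekamp}. For the neighboring problem of fixed-budget best arm identification \cite{abm}, no test is optimal on all instances in general \cite{degenne}, the minimax exponent has been characterized implicitly \cite{komiyama}, and adaptive tests were recently shown to dominate equal sampling \cite{iqw}. The difficulty is that the exponent is decided by atypical data, which can mislead the test into wasting a budget that it cannot extend.

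We obtain optimal constants in closed form for the universal outlier problem, with converses that hold for all adaptive tests. We know of no earlier exact solution of this problem. Our basic test samples each sequence a second time in proportion to its share of the divergence seen in a first stage. The converses use data that keep two sequences tied until the last moment at which both are plausible, and then favor one of them.

Section \ref{sec-prelim} defines the distances that we use. Sections \ref{sec-identical} and \ref{sec-distinct} treat identical and distinct outliers. Section \ref{sec-compare} compares the constants and lists the cases left open. All proofs are in the Appendix.

\section{PRELIMINARIES}\label{sec-prelim}

Observations take values in a known finite set $\cY$ with $|\cY|\ge2$, and logarithms are natural. The type of a block of observations is its empirical distribution, and $D(p\|q)$ is the relative entropy. For $\mu,\pi$ with full support and $0\le s\le1$, let
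\begin{align}
C_s(\mu,\pi)&\triangleq-\log\sum_{y}\mu(y)^s\pi(y)^{1-s}\nonumber\\
&=\min_q\ \big[sD(q\|\mu)+(1-s)D(q\|\pi)\big].\label{eq-Cs}
\end{align}
The Bhattacharyya distance is $B\triangleq C_{1/2}$. The function $C_s$ is concave in $s$, so $C_s/s$ increases to $D(\pi\|\mu)$ as $s\downarrow0$. We give it that value at $s=0$.

We measure the separation of $\mu$ from $\pi$ by
\begin{align}
G(\mu,\pi)\triangleq\min_q\Big(\sqrt{D(q\|\mu)}+\sqrt{D(q\|\pi)}\Big)^2.\label{eq-G}
\end{align}
By (\ref{eq-Cs}) and the Cauchy--Schwarz inequality,
\begin{align}
C_s\ge s(1-s)G,\qquad 2B\le G\le4B.\label{eq-CG}
\end{align}
Pinsker's inequality gives $G\ge\frac12\|\mu-\pi\|_1^2$.

Given $\pi_0$ with full support, put $|v|^2\triangleq\sum_yv(y)^2/\pi_0(y)$. As $p,q\to\pi_0$, Taylor's theorem gives
\begin{align}
D(q\|p)=\tfrac12|q-p|^2(1+o(1)).\label{eq-local}
\end{align}
As $\mu,\pi\to\pi_0$, the minimizers in (\ref{eq-Cs}) and (\ref{eq-G}) also tend to $\pi_0$. Hence $G$, $4B$, $D(\mu\|\pi)$ and $D(\pi\|\mu)$ are all $\frac12|\mu-\pi|^2(1+o(1))$.

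\section{MODEL WITH IDENTICAL OUTLIERS}\label{sec-identical}

There are $M\ge3$ independent sequences of i.i.d.\ observations. Those in an unknown set $S$ of known size $K$, $1\le K<M/2$, have distribution $\mu$. The others have distribution $\pi\ne\mu$. Both distributions have full support. Throughout,
\[
L\triangleq M-K+1.
\]

A test with budget $n$ takes at most $n$ observations in total. It chooses the sequence for each one as a possibly randomized function of the past, and finally outputs a set $\hat S$. A test is specified for every $n$, and its exponent is
\[
\beta\triangleq\liminf_{n\to\infty}-\frac1n\log P_{\max},\quad
P_{\max}\triangleq\max_S\mathbb{P}_S\{\hat S\ne S\}.
\]
It is \emph{universally exponentially consistent} if $\beta>0$ for all $\mu\ne\pi$. Such a test has \emph{budget factor} $\tau$ if, for every $\pi_0$ with full support,
\begin{align}
\liminf_{\mu,\pi\to\pi_0}\ \frac{\beta}{G(\mu,\pi)}\ \ge\ \frac1\tau.\label{eq-tau}
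\end{align}
Thus about $\tau\log(1/P_{\max})/G$ observations suffice when the distributions are close. This is a local form of the competitive minimax criterion \cite{feder-merhav,komiyama}. By (\ref{eq-local}), replacing $G$ with either relative entropy does not change it.

Let $\tk$, $\ty$ and $\tu$ be the infima of the budget factors when the test knows both distributions, only $\pi$, and neither, respectively. For $K=1$ and equal sampling, the best exponent in the first two settings is $2B/M$ \cite[Theorem 1]{lnv-fixed}, which corresponds to the factor $2M$.

We begin with known distributions. The following benchmark uses the rule of observing the most likely outlier, as in \cite{nav}, and a converse in the spirit of \cite{berlekamp}.

\begin{proposition}\label{prop-known}
Even when $\mu$ and $\pi$ are known, every test satisfies
\begin{align}
\beta\le\frac{D(\pi\|\mu)}{M-K},\label{eq-stein}
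\end{align}
and $\tk\ge L^2/(L-1)$. For $K=1$,
\[
\tk=\frac{M^2}{M-1}=M+1+\frac1{M-1}.
\]
\end{proposition}

\subsection{Proposed Universal Test}\label{sec-twostage}

The test has a parameter $b>0$. Let $f=0$ if $\pi$ is known and $f=M^{-2}$ otherwise, and set
\[
m\triangleq\Big\lfloor\frac{n-M}{M+bK+fM}\Big\rfloor .
\]

\emph{First stage.} Take $m$ observations of each sequence $i$, with type $\gamma_i$. Let $\hat\pi=\pi$ if $\pi$ is known, and $\hat\pi=\frac1M\sum_i\gamma_i$ otherwise. Put $a_i=D(\gamma_i\|\hat\pi)$. Let $J$ consist of the $L$ sequences with the smallest $a_i$, let $A=\sum_{j\in J}a_j$, and define the \emph{shares}
\[
p_j\triangleq a_j/A\quad(j\in J),\qquad p_j\triangleq1\quad(j\notin J).
\]
If $A=0$, take $p_j=1/L$ on $J$. Here and below, ties are broken by index.

\emph{Second stage.} Take $n_j=\lfloor(bp_j+f)m\rfloor+1$ new observations of each sequence $j$, with type $\gamma_j'$. Output the $K$ sequences with the largest values of
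\[
n_j\,D(\gamma_j'\|\hat\pi).
\]
The shares sum to $K$, so at most $n$ observations are used.

When neither distribution is known, $K=1$ and $M\le6$, we instead use an \emph{elimination test} of the kind in \cite{abm,iqw}. Let $m=n/16$ and $v=3M/(2M-3)$, and round block lengths down. Observe each sequence $vm$ times, and retain the two with the largest $D(\gamma_i\|\hat\pi)$. Observe each of these $(4-v)m$ more times. Spend the remaining $(8-(M-2)v)m\ge0$ observations on one of the \emph{discarded} sequences. Output the retained sequence whose overall type has the larger divergence from the type of all the observations taken.

\subsection{Performance of Proposed Test}

Define
\[
\Phi_b(\mu,\pi)\triangleq\min_{0\le p\le1}\Big[\frac{C_p(\mu,\pi)}{p}+2bp\,B(\mu,\pi)\Big].
\]
By (\ref{eq-CG}), the bracket is at least $(1-p)G+pG$ when $b=2$. Hence $\Phi_2\ge G$.

\begin{theorem}\label{thm-typ}
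When only $\pi$ is known, the two-stage test satisfies
\begin{align}
P_{\max}\le(n+1)^{2M|\cY|}\,e^{-m\Phi_b(\mu,\pi)}.\label{eq-finite}
\end{align}
In particular, for $K=1$ and $b=2$,
\[
\beta\ge\frac{G(\mu,\pi)}{M+2}\quad\text{for all }\mu\ne\pi.
\]
Conversely, for $K=1$, every $\pi$ and every test that does not know $\mu$,
\[
\liminf_{\mu\to\pi}\ \frac{\beta}{G(\mu,\pi)}\le\frac1{M+2}.
\]
Hence $\ty=M+2$ for one outlier and every $M\ge3$.
\end{theorem}

\begin{theorem}\label{thm-univ}
Let $K=1$, with neither distribution known. Then
\[
\tu\ge\max\{16,\,M+3\}.
\]
For $3\le M\le6$, the elimination test is universally exponentially consistent with budget factor $16$, so that $\tu=16$. For $M\ge7$, the two-stage test with $b=2+3M^{-1/2}+9M^{-1}$ is universally exponentially consistent with budget factor
\begin{align}
\frac{M+2+3M^{-1/2}+10M^{-1}}{1-M^{-1}-3M^{-3/2}}.\label{eq-univ}
\end{align}
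Hence $\tu=M+3+O(M^{-1/2})$.
\end{theorem}

\begin{remark}
With equal sampling and a known $\pi$, ignorance of $\mu$ costs nothing \cite{lnv-fixed}. With adaptive sampling it has a positive price for every $M\ge3$, namely
\[
\frac{\ty}{\tk}=1+\frac{M-2}{M^2}\le\frac98 .
\]
Up to terms that vanish as $M\to\infty$, the three optimal factors are $M+1$, $M+2$ and $M+3$. Each unknown distribution costs as much as one additional sequence.
\end{remark}

The next result concerns a fixed pair of distributions, which need not be close.

\begin{theorem}\label{thm-limit}
Fix $K$ and $\mu\neq\pi$, and let $b=M^{1/4}$. Whether or not $\pi$ is known, the two-stage test satisfies
\[
\lim_{M\to\infty}M\beta=D(\pi\|\mu).
\]
By (\ref{eq-stein}), no test has a larger limit, even if it knows $\mu$ and $\pi$.
\end{theorem}

\begin{remark}
For one outlier, equal sampling gives $M\beta\le2B<D(\pi\|\mu)$. The value $D(\pi\|\mu)$ is the limit of the optimal exponent in \cite{diao-zhou}, where only the expected number of observations is bounded. It also governs sequential sparse recovery \cite{malloy-nowak}. Here it is attained universally under a hard limit.
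\end{remark}

\section{MODEL WITH DISTINCT OUTLIERS}\label{sec-distinct}

Now sequence $i$ has its own distribution $\mu_i\ne\pi$, with full support, when it is an outlier. As in \cite{lnv-seq}, the number $K$ is known. We take $\pi$ to be known and the $\mu_i$ to be unknown. The budget factor is defined by (\ref{eq-tau}), with all $\mu_i\to\pi_0$ and with $G$ replaced by
\[
G_{\min}\triangleq\min_iG(\mu_i,\pi).
\]

The two-stage test gives the factor $M+2K$. An optimal test has to spend almost nothing on outliers that are much more conspicuous than the weakest one. It also has to recover the loss when such a sequence turns out to need many observations. The next test does this by shortening the first stage of all the other sequences.

\subsection{Proposed Universal Test}\label{sec-threestage}

Let $K\ge2$. Observations are drawn in blocks of $\ell=\lfloor\sqrt n\rfloor$, and lengths are measured in \emph{units} of $m=(n-3M\ell)/(L+2)$ observations. A block of type $\gamma$ accrues \emph{score} at the constant rate $D(\gamma\|\pi)+1/n$ per unit. This defines the score of a stretch of any real length. To read a stretch is to draw enough new blocks to cover it.

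\emph{First stage.} Let $w_i(s)$ be the score of the first $s$ units of sequence $i$. Let $A(s)$ be the sum of the $L$ smallest of $w_1(s),\dots,w_M(s)$. As $s$ increases from $0$, read sequence $i$ up to length
\begin{align}
t_i(s)\triangleq\min\big\{s,\ w_i^{-1}\big(\tfrac32A(s)\big)\big\}.\label{eq-ti}
\end{align}
The Appendix shows that this can be done causally. Let $t_*(s)$ be the $(K-1)$-th smallest of the $t_i(s)$. Stop at the unique $s=t$ such that
\[
t+g=1,\qquad\text{where }g\triangleq t_*(t)/7.
\]
Write $t_i=t_i(t)$, $w_i=w_i(t_i)$ and $A=A(t)$. Let $J$ consist of the $L$ sequences with the smallest $w_i$, and let $H$ consist of the other $K-1$. Put $p_j=w_j/A$ for $j\in J$.

\emph{Case 1: $w_i=\frac32A$ for all $i\in H$.} Read $2p_j$ new units of each $j\in J$, and retain the two sequences with the largest new scores. Read $2g$ more units of each of these two. Output $H$ together with the retained sequence that has the larger total score since the first stage.

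\emph{Case 2: otherwise.} Read $\frac83p_j$ new units of each $j\in J$, and $2$ new units of each $i\in H$. Output the $K$ sequences with the largest new scores.

\subsection{Performance of the Proposed Test}

\begin{theorem}\label{thm-distinct}
For $K$ distinct outliers with only $\pi$ known,
\[
M-K+3\le\ty\le M+2K.
\]
If $K\ge2$ and $M\ge24K$, the test of Section \ref{sec-threestage} uses at most $n$ observations and satisfies
\[
\beta\ge\frac{G_{\min}}{M-K+3}\quad\text{for all }\mu_1,\dots,\mu_M\ne\pi.
\]
Hence $\ty=M-K+3$ whenever $K=1$ or $M\ge24K$.
\end{theorem}

\begin{remark}
The same test applies to identical outliers, for which Proposition \ref{prop-known} gives $\tk>M-K+2$. So for $M\ge24K$, knowing that the outliers are identical, and even knowing their distribution, lowers the optimal factor by less than $1$.
\end{remark}

\section{COMPARISON OF THE BUDGET FACTORS}\label{sec-compare}

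Table \ref{tab} evaluates the results for one outlier. A range lists the lower and upper bounds of Theorem \ref{thm-univ}.

\begin{table}[h]
\caption{Budget factors for one outlier}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$M$ & Equal, $\pi$ known & $\tk$ & $\ty$ & $\tu$\\
\hline\hline
3 & 6 & 4.5 & 5 & 16\\
6 & 12 & 7.2 & 8 & 16\\
10 & 20 & 11.1 & 12 & 16--17.4\\
25 & 50 & 26.0 & 27 & 28--30.0\\
100 & 200 & 101.0 & 102 & 103--103.8\\
\hline
\end{tabular}
\end{table}

For finite $M$, optimality is in the sense of (\ref{eq-tau}), and is not claimed for each individual pair of distributions. We have not found the exact value of $\tu$ for $M\ge7$, or of $\ty$ for $K\ge2$ distinct outliers with $M<24K$. For $K\ge2$ and an unknown $\pi$, our only achievability result is Theorem \ref{thm-limit}.

\appendices

\section{Three Lemmas}

Each proposed test draws blocks, and makes all of its choices from the types of earlier blocks. An \emph{outcome} is the list of these types. Its \emph{cost} is the sum over blocks of the block length times $D(\gamma\|p)$, where $\gamma$ is the type and $p$ is the true distribution of the block.

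\begin{lemma}\label{lem-types}
If such a test draws at most $N$ blocks, and every outcome giving an error has cost at least $c$, then the error probability is at most $(n+1)^{N|\cY|}e^{-c}$.
\end{lemma}

\begin{IEEEproof}
Given the past, a block of length $k$ has type $\gamma$ with probability at most $e^{-kD(\gamma\|p)}$, and it has at most $(n+1)^{|\cY|}$ possible types \cite[Ch.~11]{cover-thomas}. Multiply over blocks and sum over outcomes.
\end{IEEEproof}

For the converses we may assume that exactly $n$ observations are taken. Let $u_k$ be the sequence observed at step $k$. An \emph{instance} $\theta$ consists of an outlier set and the distributions $p^\theta_1,\dots,p^\theta_M$ of the sequences.

\begin{lemma}\label{lem-change}
Let $\Theta$ be a finite set of instances that agree on what the test knows, and let $c_\theta>0$. Suppose that for all large $n$ there are distributions $q_k=q_k(u_1,\dots,u_k)$, uniformly bounded away from zero, with the following property. For every $u_1,\dots,u_n$, the inequality
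\begin{align}
\sum_{k=1}^nD(q_k\|p^\theta_{u_k})\le nc_\theta\label{eq-cheap}
\end{align}
holds for two instances with different outlier sets. Then for any test, the error exponent under some $\theta\in\Theta$ is at most $c_\theta$.
\end{lemma}

\begin{IEEEproof}
Let $\mathbb{Q}$ be the law of the experiment when the $k$-th observation is drawn from $q_k$. Let $E_\theta$ be the event that (\ref{eq-cheap}) holds and the output is wrong for $\theta$. These events cover all outcomes, so $\mathbb{Q}(E_\theta)\ge1/|\Theta|$ for some $\theta$.

The sampling rule cancels in $d\mathbb{Q}/d\mathbb{P}_\theta$. The logarithm of this ratio, minus the sum in (\ref{eq-cheap}), is a sum of bounded martingale differences under $\mathbb{Q}$. By Chebyshev's inequality, it exceeds $n^{2/3}$ with probability $o(1)$. Therefore
\[
\mathbb{P}_\theta(E_\theta)\ge\big(|\Theta|^{-1}-o(1)\big)e^{-nc_\theta-n^{2/3}}.
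\]
One $\theta$ satisfies this for infinitely many $n$.
\end{IEEEproof}

We apply Lemma \ref{lem-change} through a game on $L$ sequences. An interval $[0,T]$ is divided into $n$ equal steps. At each step the test names a sequence, and an adversary then answers with a real number $x$. Let $\ind_j(s)$ indicate that $j$ is named at time $s$. Sequence $j$ \emph{survives} if
\begin{align}
\int_0^T\big(zx(s)-c-\ind_j(s)\big)^2ds\le1+o(1)\label{eq-survive}
\end{align}
for some admissible pair $(z,c)$. When both distributions are known, only $(1,0)$ is admissible. When only $\pi$ is known, we require $c=0$. When neither is known, there is no such restriction. The numbers $x,z,c$ must be bounded, and the $o(1)$ must vanish as $n\to\infty$, uniformly over the test's choices.

\begin{lemma}\label{lem-game}
Suppose the adversary can always leave two survivors. Then for $K=1$, every $\pi_0$ and every test in the corresponding setting, the left side of (\ref{eq-tau}) is at most $1/T$. If $\pi$ is known, this holds with $\pi=\pi_0$ fixed. The conclusion also holds for $K$ identical outliers with both distributions known, and for $K$ distinct outliers with only $\pi$ known.
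\end{lemma}

\begin{IEEEproof}
Fix $\epsilon>0$. The integral in (\ref{eq-survive}) is uniformly continuous in $(z,c)$. We may therefore restrict $(z,c)$ to a finite set of admissible pairs with $z\ne0$, at the price of replacing the right side by $1+\epsilon$ for large $n$.

Choose $v$ with $\sum_yv(y)=0$ and $|v|=1$, and let $q_x=\pi_0+\eta xv$ for small $\eta>0$. To $(j,z,c)$ associate the instance with outlier $j$, $\pi=q_{c/z}$ and $\mu=q_{(c+1)/z}$. As $\eta\to0$, it has $G=(1+o(1))\eta^2/(2z^2)$.

Use the distribution $q_x$ when the adversary answers $x$. By (\ref{eq-local}), the sum in (\ref{eq-cheap}) equals $nG/T$ times the integral in (\ref{eq-survive}), up to a factor that tends to $1$ uniformly as $\eta\to0$. So for every small $\eta$, Lemma \ref{lem-change} gives an instance with $\beta\le(1+2\epsilon)G/T$. Let $\eta\to0$, and then $\epsilon\to0$.

For $K\ge2$, make the other $K-1$ sequences outliers in every instance. In the identical model they have the known distribution $\mu$. In the distinct model give them the distribution $q_X$, where the constant $X$ exceeds every $1/|z|$, and let $\mu_i=\mu$ for the first $L$ sequences. Then $G_{\min}=G(\mu,\pi)$ for small $\eta$. Answer a request for one of the added sequences with its own distribution, which adds nothing to (\ref{eq-cheap}), and count that step in the game as a request for sequence $1$.
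\end{IEEEproof}

\section{Proof of Proposition \ref{prop-known}}

For (\ref{eq-stein}), fix $K-1$ outliers, and consider the $L$ instances given by the position of the last one. Answer with $\mu$ on the fixed outliers and with $\pi$ elsewhere. Two of the $L$ remaining sequences are each observed at most $n/(L-1)$ times. Lemma \ref{lem-change} applies with $c_\theta=D(\pi\|\mu)/(L-1)$.

Next, play the game with $\lambda=1/L$ and $T=1/(\lambda(1-\lambda))=L^2/(L-1)$. Let $c_j=\int_0^t(x-\ind_j)^2$ at time $t$. Initially answer $x=\lambda$, so that the average of the $c_j$ is $t\lambda(1-\lambda)$. The two smallest values $c_i\le c_j$ then satisfy
\[
\lambda c_i+(1-\lambda)c_j\le t\lambda(1-\lambda).
\]
Switch at the first $t$ with $c_j-c_i\ge(1-2\lambda)(T-t)$. Such a $t\le T$ exists, and equality holds there up to $o(1)$. Afterwards answer $\lambda$ on $i$, $1-\lambda$ on $j$, and $0$ elsewhere. The two final integrals are at most
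\[
c_i+(1-\lambda)^2(T-t)\quad\text{and}\quad c_j+\lambda^2(T-t).
\]
These bounds differ by $o(1)$. Their average with weights $\lambda$ and $1-\lambda$ is at most $T\lambda(1-\lambda)=1$. Both sequences survive, and Lemma \ref{lem-game} gives $\tk\ge T$.

Finally, let $K=1$. Let $Z_i$ be the sum of $\log(\mu/\pi)$ over the observations of sequence $i$, and let $\zeta=\max_y|\log(\mu(y)/\pi(y))|$. Always observe a sequence with the largest $Z_i$, and output such a sequence at the end. By induction, the other $Z_i$ stay within $\zeta$ of each other. Each of them is therefore at most $\zeta+\frac1M\sum_kZ_k$. Let $\mathbb{E}_0$ denote expectation when all sequences follow $\pi$. The sum of the $M$ error probabilities is
\[
\mathbb{E}_0\sum_{i\notin\hat S}e^{Z_i}\le Me^{\zeta}\,\mathbb{E}_0e^{\sum_kZ_k/M}=Me^{\zeta-nC_{1/M}}.
\]
By (\ref{eq-CG}), $\beta\ge(M-1)G/M^2$.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm-typ}}\label{app-typ}

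\emph{Achievability.} In an error, some outlier $j$ is omitted and some typical sequence $i$ is selected. Thus $n_iD(\gamma_i'\|\pi)\ge n_jD(\gamma_j'\|\pi)$. By (\ref{eq-Cs}), the second-stage blocks of these two sequences cost at least
\[
n_j\big[D(\gamma_j'\|\mu)+D(\gamma_j'\|\pi)\big]\ge2n_jB\ge2bp_jmB.
\]
We claim that the first-stage blocks satisfy
\[
D(\gamma_j\|\mu)+\sum_{k\notin S}a_k\ge\frac{C_{p_j}}{p_j}.
\]
This is trivial if $j\notin J$, since $C_1=0$. Let $j\in J$. The set $S^c\cup\{j\}$ has $L$ elements, so $\sum_{k\notin S}a_k\ge A-a_j$. If $p_j>0$, then $A-a_j=(1-p_j)a_j/p_j$, and the claim follows from (\ref{eq-Cs}). If $p_j=0$, then $\gamma_j=\pi$, and the first term is $D(\pi\|\mu)$.

Every error therefore costs at least $m\Phi_b$, and Lemma \ref{lem-types} gives (\ref{eq-finite}). Only the distribution of the omitted outlier was used. So for distinct outliers, (\ref{eq-finite}) holds with $\min_i\Phi_b(\mu_i,\pi)$.

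\emph{Converse.} Play the game on $L\ge3$ sequences with $T=L+2$ and $c=0$. Let $t_j$ be the time spent so far on sequence $j$. Put $h=t_1t_2/(t_1+t_2)$, with $h=0$ if $t_1=t_2=0$. While $h<1$, answer $1$ on sequences $1$ and $2$, and $0$ elsewhere.

With $z=t_1/(t_1+t_2)$, or $z=0$ if $t_1=t_2=0$, the integral for sequence $1$ so far is
\[
t_1(z-1)^2+t_2z^2=h.
\]
The symmetric statement holds for sequence $2$. If $h$ never reaches $1$, both survive.

Otherwise, consider the first step after which $h\ge1$. At that moment $h=1+o(1)$, $t_1+t_2\ge4$ and $z\ge1/T$. Keep this $z$, and from then on answer $x=\ind_1/z$. The integral for sequence $1$ stops growing, so sequence $1$ survives. Sequences $3,\dots,L$ receive total time at most $T-4=L-2$. One of them ends with $t_j\le1$, and it survives with $z=0$. Lemma \ref{lem-game} completes the proof.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm-univ}}

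\emph{Converse.} Let $R$ be the time spent so far on sequences $3,\dots,M$, and put
\[
h=\big(1/t_1+1/t_2+4/R\big)^{-1},
\]
with $h=0$ if one of the three times is zero. Answer $1$ on sequence $1$, $-1$ on sequence $2$, and $0$ elsewhere. The integral for sequence $1$ is $t_1r_1^2+t_2r_2^2+Rr_3^2$, where
\[
(r_1,r_2,r_3)=(z-c-1,\,-z-c,\,-c).
\]
These triples are exactly those with $r_1+r_2-2r_3=-1$. The bounded choice $(-h/t_1,-h/t_2,2h/R)$ gives the value $h$, and has $z=h/t_2+2h/R$. If one of the times is zero, let only the corresponding $r_i$ be nonzero. The same holds for sequence $2$ by symmetry. The Cauchy--Schwarz inequality gives $h\le T/16$, so both survive when $T=16$.

Now let $T=M+3$. If $h$ never reaches $1$, both again survive. Otherwise, keep the pair $(z,c)$ of sequence $1$ at the first step after which $h\ge1$, and answer $x=(c+\ind_1)/z$ from then on. At the switch $z\ge1/T$ and $h=1+o(1)$, so sequence $1$ survives. Also $1/t_1+1/t_2\le1-4/T$, which gives $t_1+t_2\ge4+16/T$. Hence some $j\ge3$ ends with
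\[
t_j\le\frac{M-1-16/T}{M-2}\le1+\frac1T.
\]
With $(z,c)=(0,-t_j/T)$, its integral is $t_j(1-t_j/T)\le1$. Lemma \ref{lem-game} gives both lower bounds.

\emph{Exponential consistency.} In both tests, every block has length at least a fixed fraction of $n$. By Lemma \ref{lem-types}, it suffices to show that the decision is correct for large $n$ when all block types are near the true distributions. Let $\pi_s=\pi+s(\mu-\pi)$. The pooled types used by the tests are then near $\pi_\lambda$, with $\lambda=1/M$ or $\lambda=1/4$. It is enough to show that
\[
D(\mu\|\pi_\lambda)>D(\pi\|\pi_\lambda)\quad\text{for }0<\lambda\le1/3,
\]
since the outlier then has the largest share and the largest divergence in each stage.

Let $I(s)=\sum_y(\mu(y)-\pi(y))^2/\pi_s(y)$, the second derivative of $D(\pi_s\|\pi_\lambda)$ in $s$. The function $sI(s)$ is increasing. Hence
\begin{align*}
D(\pi\|\pi_\lambda)&=\int_0^\lambda sI(s)\,ds\le\lambda^2I(\lambda),\\
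D(\mu\|\pi_\lambda)&=\int_\lambda^1(1-s)I(s)\,ds\\
&\ge\lambda I(\lambda)\big(\log(1/\lambda)-1+\lambda\big).
\end{align*}
The inequality follows from $\log3>1$.

\emph{Reduction to Euclidean space.} We show that the left side of (\ref{eq-tau}) is at least $\kappa\lim_nm/n$. Here $\kappa=1$ for the elimination test, and $\kappa=1-M^{-1}-3M^{-3/2}$ for the two-stage test. This yields the factors $16$ and (\ref{eq-univ}).

Suppose not. By Lemma \ref{lem-types}, there are $\kappa'<\kappa$, pairs $\mu,\pi\to\pi_0$, budgets $n\to\infty$, and erroneous outcomes of cost at most $\kappa'mG$. Replace each distribution $\gamma$ by the vector $(\gamma-\pi)/|\mu-\pi|$. By Pinsker's inequality, the vectors of all block types are bounded. Pass to a subsequence on which these vectors, the vector of $\mu$ and the shares converge, and on which the outlier $j$ and all selected indices are fixed.

In the limit, $\pi$ becomes $0$ and $\mu$ becomes a unit vector $d$. By (\ref{eq-local}), each divergence divided by $G$ becomes a squared distance. The comparisons made by the test hold as weak inequalities. It remains to show that the limit of the cost divided by $mG$ is at least $\kappa$.

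Suppose that sequence $i$ has been observed $t_im$ times, with mean vector $x_i$. Put $t=\sum_it_i$, $\bar x=\sum_it_ix_i/t$ and $V=\sum_it_i|x_i-\bar x|^2$. Suppose also that $t_j|x_j-\bar x|^2\le pV$. By convexity, the normalized cost of these observations is at least
\begin{align}
&\sum_it_i\big|x_i-\ind_{\{i=j\}}d\big|^2\nonumber\\
&\quad=V-2t_j\langle x_j-\bar x,d\rangle+t_j\Big(1-\frac{t_j}t\Big)+t\Big|\bar x-\frac{t_j}td\Big|^2\nonumber\\
&\quad\ge t_j\Big(1-\frac{t_j}t-p\Big)+t\Big|\bar x-\frac{t_j}td\Big|^2,\label{eq-anova}
\end{align}
where we used $V-2\sqrt{t_jpV}\ge-t_jp$.

\emph{The elimination test.} If $j$ is discarded, then (\ref{eq-anova}) applies to the first stage with $p=1/3$, and gives $v(2/3-1/M)=1$. If $j$ is retained and loses, it applies to all the data with $t_j=4$, $t=16$ and $p=1/2$, and again gives $1$.

\emph{The two-stage test.} Let $\bar x$ be the mean of the first stage, and let $\rho=|\bar x-d/M|$. By (\ref{eq-anova}), that stage costs at least
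\begin{align}
1-M^{-1}-p_j+M\rho^2.\label{eq-first}
\end{align}
Let $e_k=bp_k+f$, and let $x_k'$ be the vectors of the second stage. Some $i\ne j$ has $\sqrt{e_i}\,|x_i'-\bar x|\ge\sqrt{e_j}\,|x_j'-\bar x|$. The second stage costs at least $U=e_j|x_j'-d|^2+e_i|x_i'|^2$. For $M\ge7$ we have $b+2f\le9/2$, so $\sqrt{e_i}+\sqrt{e_j}\le3$. The triangle inequality gives
\begin{align*}
\sqrt{bp_j}\le\sqrt{e_j}\,|d|&\le\sqrt{e_j}\,|x_j'-d|+\sqrt{e_i}\,|x_i'|+3|\bar x|\\
&\le\sqrt{2U}+3\rho+3/M.
\end{align*}
By the Cauchy--Schwarz inequality,
\[
bp_j\le\big(2+9M^{-1}+3M^{-1/2}\big)\big(U+M\rho^2+3M^{-3/2}\big).
\]
The first factor is $b$. Hence $U+M\rho^2-p_j\ge-3M^{-3/2}$, and the sum of $U$ and (\ref{eq-first}) is at least $\kappa$.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm-limit}}

The upper bound is (\ref{eq-stein}). For the lower bound, note that $M\lim_nm/n\to1$. For each $s\in(0,1)$, the monotonicity of $C_p/p$ gives $\Phi_b\ge\min\{C_s/s,\,2bsB\}$. Consequently,
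\begin{align}
\liminf_{b\to\infty,\ \pi'\to\pi}\Phi_b(\mu,\pi')\ge D(\pi\|\mu).\label{eq-Philim}
\end{align}
With (\ref{eq-finite}), this settles the case of a known $\pi$.

Let $\pi$ be unknown, and consider an erroneous outcome of cost at most $mD(\pi\|\mu)$. The constants below depend only on $\mu,\pi,K$. Let $\bar\gamma$ be the mean of the first-stage types of the typical sequences. For any $q$,
\begin{align}
\sum_{k\notin S}D(\gamma_k\|q)=\sum_{k\notin S}D(\gamma_k\|\bar\gamma)+(M-K)D(\bar\gamma\|q).\label{eq-comp}
\end{align}
Taking $q=\pi$ shows that $\|\bar\gamma-\pi\|_1=O(M^{-1/2})$. Moreover $\|\hat\pi-\bar\gamma\|_1\le2K/M$. For large $M$, it follows that $\hat\pi$ has full support, that $D(\bar\gamma\|\hat\pi)=O(M^{-2})$, and that
\[
\sup_q|D(q\|\hat\pi)-D(q\|\pi)|=O(M^{-1/2}).
\]

Apply the achievability argument of Appendix \ref{app-typ} with $\hat\pi$ in place of $\pi$. The blocks used there would cost at least $m\Phi_b(\mu,\hat\pi)$ if $\hat\pi$ were the typical distribution. Changing back to $\pi$ lowers the cost of the first-stage blocks by at most $O(m/M)$, by (\ref{eq-comp}). It lowers the cost of the one typical second-stage block by at most $O(bmM^{-1/2})$. So the true cost is at least $m(\Phi_b(\mu,\hat\pi)-O(M^{-1/4}))$. Now use (\ref{eq-Philim}) and Lemma \ref{lem-types}.\hfill\IEEEQED

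\section{Proof of Theorem \ref{thm-distinct}}

The adversary of Appendix \ref{app-typ} and Lemma \ref{lem-game} give $\ty\ge L+2$. The achievability argument there, with $b=2$, gives $\ty\le M+2K$. Now let $K\ge2$ and $M\ge24K$.

\emph{The test is well defined.} Each $w_i(\cdot)$ is continuous, strictly increasing and unbounded. Hence $A(s)$, $t_i(s)$ and $t_*(s)$ are continuous and nondecreasing, and $t$ exists and is unique. Since $t_*(t)\le t$, we have $t\ge7/8$.

At any $s>0$, the $L$ sequences with the smallest $w_i(s)$ have $t_i(s)=s$. A sequence with $t_i(s)<s$ has already reached the score $\frac32A(s)$, so it is not among these $L$, however its data continue. Changing the data beyond the lengths $t_i(s)$ therefore changes neither $A(s)$ nor any $t_i(s)$. The test can thus follow (\ref{eq-ti}) by drawing a block from $i$ whenever $t_i(s)$ reaches the end of the blocks already drawn. The same observations show that
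\[
t_j=t\ \ (j\in J),\qquad\sum_{j\in J}p_j=1,\qquad\max_{i\in H}t_i=7g.
\]

\emph{The budget.} In Case 1, the total length read is at most
\[
7g(K-1)+L(1-g)+2+4g\le L+2,
\]
because $L\ge7K-3$. In Case 2, some $i\in H$ has $t_i=t$. Then $7g=t$, so $t=7/8$, and the total is at most
\[
\tfrac78M+\tfrac83+2(K-1)\le M-K+3=L+2.
\]
Rounding adds at most one block per sequence in each of at most three stages. So at most $m(L+2)+3M\ell=n$ observations are used.

\emph{The cost.} From now on, measure scores in multiples of $G_{\min}$, and let $r_i^2$, with $r_i>0$, be the rate at which sequence $i$ accrues score. By (\ref{eq-G}), a block of type $\gamma$ from an outlier $i$ has $D(\gamma\|\mu_i)\ge G_{\min}(1-r_i)_+^2$. The cost of an outcome is therefore at least $mG_{\min}\Gamma-1$, where
\[
\Gamma\triangleq\sum_{i\notin S}\int r_i^2+\sum_{i\in S}\int(1-r_i)_+^2 .
\]
The integrals extend over the stretches read, and the term $-1$ accounts for the $1/n$ in the scores. There are $O(\sqrt n)$ blocks. By Lemma \ref{lem-types}, it suffices to show that every error has $\Gamma\ge1$.

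Consider stretches of outliers with total length $u$ and total score at most $w$. Since $1\le(1-r)_++r$, Minkowski's inequality gives $\sqrt u\le\|(1-r)_+\|_2+\sqrt w$. By the Cauchy--Schwarz inequality, for any $y>0$,
\begin{align}
y+\int(1-r)_+^2\ \ge\ \frac{uy}{w+y}.\label{eq-pair}
\end{align}
We bound $\Gamma$ by dividing the score of the typical sequences into portions $y$, and pairing these with disjoint stretches of outliers.

Suppose that $j\in J$ is an outlier, and write $p=p_j$. As $S^c\cup\{j\}$ has $L$ elements, the typical sequences score at least $(1-p)A$ in the first stage. Pair all of this with sequence $j$. The contribution $\Gamma_1$ of the first stage to $\Gamma$ then satisfies
\begin{align}
\Gamma_1\ge t(1-p)\ge1-g-p.\label{eq-G1a}
\end{align}

Suppose in addition that another outlier was read for $7g$ units in the first stage. Its score is at most $\frac32A$. If $p<3/4$, pair $A/4$ with that outlier and $(3/4-p)A$ with $j$. This gives $\Gamma_1\ge g+t(1-4p/3)$. Hence
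\begin{align}
\Gamma_1\ge1-\tfrac43p,\label{eq-G1b}
\end{align}
which holds trivially when $p\ge3/4$.

\emph{Errors in Case 1.} There are three possibilities.

(i) Some sequence in $H$ is typical. Then $J$ contains two outliers, with total first-stage length $2t$ and total score at most $A$. Pair them with the score $\frac32A$ of that typical sequence. By (\ref{eq-pair}), $\Gamma\ge6t/5>1$.

(ii) $S=H\cup\{j\}$, and $j$ is not retained. Then two typical sequences each have a new score at least that of $j$. By (\ref{eq-pair}), the second stage contributes at least $2p\cdot\frac23$. Since $\max_{i\in H}t_i=7g$, the bound (\ref{eq-G1b}) applies, and $\Gamma\ge1$.

(iii) $S=H\cup\{j\}$, and $j$ is retained but loses. Since the first stage, $j$ has been read for $2p+2g$ units, and a typical sequence has scored at least as much. By (\ref{eq-pair}), these stages contribute at least $p+g$. With (\ref{eq-G1a}), $\Gamma\ge1$.

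\emph{Errors in Case 2.} Some outlier $j$ is omitted, and a typical sequence has a new score at least that of $j$. By (\ref{eq-pair}), the second stage contributes at least half the length newly read from $j$. If $j\in H$, this is $1$. If $j\in J$, it is $\frac43p$. At most $K-2$ sequences have $t_i<t$, so some outlier other than $j$ has $t_i=t=7g$. Thus (\ref{eq-G1b}) applies, and again $\Gamma\ge1$.\hfill\IEEEQED

\end{document}
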